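# Patient Robust Multiarmed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust bandit problem of Kim and Lim (2016), an adversary ("nature") distorts the transition probabilities of each project at a relative entropy cost. Nature's response couples the projects, and index policies have therefore been treated as heuristics. We ask what the optimal policy is when the discount factor $\alpha$ is close to one. For $p$ irreducible or terminating finite-state projects with generic rewards, we show that an index policy is exactly optimal, at every level of ambiguity, once the horizon $1/(1-\alpha)$ exceeds a constant multiple of $p$. The linear dependence on $p$ cannot be improved. The optimal index is not the robust Gittins index. It is the classical index of a project in which nature's response has been frozen. We then study a Bayesian webpage design problem with Bernoulli conversions, where the optimal policy converges to a myopic index rule as $\alpha\to1$. With a common ambiguity parameter, this rule chooses the largest posterior mean. For any fixed ambiguity parameters, the regret of the optimal robust policy under the nominal model grows linearly with the horizon.

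*Keywords*: bandit problems; robust control; relative entropy; index policies; vanishing discount; incomplete learning

## 1. Introduction

Multiarmed bandit problems are tractable because of Gittins's theorem: each project can be given an index, and it is optimal to work on a project whose index is largest. Kim and Lim (2016) consider a decision maker who distrusts the transition probabilities and plans against an adversary who can alter them for a price. They observe that the worst-case transitions of one project depend on the states of all the others. They conclude that index policies lose their optimality, and propose a robust Gittins index as a heuristic.

When decisions are frequent, the discount factor per decision is close to one. This regime has a particular meaning in the penalty model, because the price of a distortion stays fixed while the horizon grows. We ask what a patient robust decision maker actually does, and consider two settings.

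*Scheduling of Projects.* A server divides its effort among jobs or recurrent activities whose dynamics are imperfectly known. A patient decision maker will eventually attend to every worthwhile job, so nature has little to gain by coordinating its distortions. However, the decision maker also has little to gain by choosing one order over another. The optimal order depends on which of these two small effects dominates.

*Bayesian Experimentation.* A website chooses among designs with unknown conversion rates. In the classical problem, patience encourages exploration. In the robust problem, it also increases nature's incentive to suppress good news. We want to know which force prevails.

### 1.1. Relevant Literature

The closest work is Kim and Lim (2016), whose model we adopt. We use their value function inequality and adapt the approximation of nature in their §5.2, which they introduce to compute an upper bound. Caro and Das Gupta (2015) study the corresponding problem with uncertainty sets. They show that the robust Gittins index can be suboptimal and evaluate index heuristics numerically.

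Exact index theorems are available for other criteria. Cohen and Treetanthiploet (2022) prove one under nonlinear expectations by relaxing the definition of optimality. Denardo et al. (2007) prove one for the exponential utility of total reward, with a single risk parameter and with termination in place of discounting. We keep the robust Bellman equation, including discounting and project-dependent penalties. To our knowledge, no exact index theorem for several projects was known for this equation at arbitrary levels of ambiguity.

For discount factors near one, Katehakis and Rothblum (1996) treat classical finite-state bandits, and Grand-Clément et al. (2023) study the existence of Blackwell optimal policies in robust Markov decision processes. Kelly (1981) shows that the optimal policy for the classical Bernoulli bandit converges to the highly exploratory least failures rule. Russo (2021) relates the patient Gittins index to an upper confidence bound. Li (2019) shows that multiple priors reduce the incentive to experiment. Our Theorem 3 is a robust counterpart of Kelly's theorem, with the opposite conclusion.

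### 1.2. Summary of Contributions

We define the *frozen Gittins index* and prove that it is optimal when $(1-\alpha)p$ is small compared with the gaps between index values (Theorem 1). For irreducible or terminating projects and almost all rewards, these gaps stay bounded away from zero (Theorem 2). The main step is an estimate showing that projects interact essentially in pairs, with an error that is controlled uniformly in their number.

An example shows that the robust Gittins index can remain suboptimal for all $\alpha$ near one, and that every index policy can fail once $(1-\alpha)p$ exceeds a constant (Proposition 2).

For Bayesian Bernoulli projects, we prove that the patient limit is myopic (Theorem 3) and that the optimal robust policy has linear regret (Theorem 4).

### 1.3. Outline of Paper

We recall the model in §2, define the index in §3, and establish its optimality in §4. The Bayesian application is in §5. Proofs omitted from the text are in the appendices.

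## 2. A Robust Multiarmed Bandit Problem

There are $p$ projects drawn from a finite list of types. Each type is used at least once, and any number of projects may share a type. Let $\mathcal X$ be the disjoint union of the types' finite state spaces, and let $\mathcal X^i$ be the state space of project $i$. State $y$ has reward $r(y)$, nominal transition probabilities $\rho(y,\cdot)$, and penalty parameter $\theta(y)>0$. We write $\delta=1-\alpha$ and $\underline\theta=\min_y\theta(y)$.

At each stage, the decision maker either retires with payment $M$ or chooses a project. If the chosen project is in state $y$, nature selects its transition distribution $\nu$, and the stage payoff is $r(y)+\theta(y)\mathcal R(\nu\mid\rho(y,\cdot))$, where $\mathcal R$ is relative entropy. The other projects do not move. The value of a policy is its expected discounted payoff, minimized over nature's strategies.

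Writing $\nu f=\sum_z\nu(z)f(z)$, define
$$
\mathcal C_y(f)=\min_\nu\{\nu f+\theta(y)\mathcal R(\nu\mid\rho(y,\cdot))\}
=-\theta(y)\log\sum_z\rho(y,z)e^{-f(z)/\theta(y)}. \tag{1}
$$
The minimizer is proportional to $\rho(y,\cdot)e^{-f/\theta(y)}$. Let $x^{i-}$ denote the state vector $x=(x^1,\dots,x^p)$ with project $i$ removed. The value function is the unique solution of
$$
V(x)=\max\Big\{M,\max_iH^i(x)\Big\},\qquad H^i(x)=r(x^i)+\mathcal C_{x^i}\big(\alpha V(x^{i-},\cdot)\big) \tag{2}
$$
(Kim and Lim 2016, Theorem 2 and Proposition 1). The value of a stationary policy is the unique solution of the same equation with its action in place of the maximum.

A policy is *optimal* if it attains the maximum in (2) at every state. An *index policy* ranks retirement and all pairs $(i,y)$ in a fixed order and takes the highest-ranked option available.

For a single project with retirement payment $m$, let $s(y;m)$ be its value in excess of $m$. Then
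$$
s(y;m)=\max\{0,q(y;m)\},\qquad q(y;m)=r(y)-\delta m+\mathcal C_y\big(\alpha s(\cdot\,;m)\big). \tag{3}
$$
The function $q$ is continuous in $(m,\alpha)$ and strictly decreasing in $m$. Its root in $m$ is the *robust Gittins index* $G(y)$, which satisfies $r(y)\le\delta G(y)\le\max r$.

**Proposition 1 (Kim and Lim 2016, Proposition 4).** *Let $V(x^{i-})$ be the value with project $i$ removed. Then*
$$V(x^{i-})\le V(x)\le V(x^{i-})+s(x^i;M).$$

In Theorem 1 and Lemmas 2–4, all constants, including those in $O(\cdot)$, depend only on $(\mathcal X,r,\rho,\theta)$. They do not depend on $p$, $M$, or $\alpha$.

## 3. Frozen Gittins Index

### 3.1. Effective Retirement Payment

A project whose index never falls below some level is as good as a retirement option at that level. We therefore set
$$
m=\max\Big\{M,\ \max_i\min_{y\in\mathcal X^i}G(y)\Big\},\qquad \lambda=\delta m,\qquad s(y)=s(y;m). \tag{4}
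$$
The *default action* is to retire if $m=M$, and otherwise to choose a fixed project $i_0$ attaining the maximum in (4). A state is *active* if $s(y)>0$, or equivalently $G(y)>m$. Let $A$ be the set of active states.

**Assumption 1.** *From every state, an inactive state can be reached under $\rho$.*

The assumption holds if each type is either irreducible or can always reach an absorbing state with reward at most $\delta M$. The numerical example in §5.4 of Kim and Lim (2016) is of the second kind.

Let $n=(n_y)_{y\in A}$ count the projects in each active state, and let $|n|=\sum_yn_y$. Let $e_y$ be the $y$th unit vector for $y\in A$, and put $e_y=0$ for $y\notin A$.

**Lemma 1.** *If $m>M$, then $s(y)=q(y;m)$ on $\mathcal X^{i_0}$. In all cases $V(x)=m+v(n)$, where $v$ is the unique solution of $v(0)=0$ and*
$$
v(n)=\max_{y:\,n_y>0}\big\{r(y)-\lambda+\mathcal C_y\big(\alpha v(n-e_y+e_\cdot)\big)\big\},\qquad 1\le|n|\le p. \tag{5}
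$$

*Proof.* See Appendix A. □

### 3.2. Freezing Nature's Response

We fix nature's response in the single-project problem at the payment $m$:
$$
\eta(y,z)\propto\rho(y,z)e^{-\alpha s(z)/\theta(y)},\qquad
\tilde r(y)=r(y)+\theta(y)\mathcal R\big(\eta(y,\cdot)\mid\rho(y,\cdot)\big).
$$
With $M$ in place of $m$, this is the classical bandit that Kim and Lim use for their upper bound.

**Definition 1.** The *frozen Gittins index* is
$$
\sigma(y)=\sup_{\tau\ge1}\frac{\mathbb E_y\sum_{t<\tau}\alpha^t\tilde r(Y_t)}{\mathbb E_y\sum_{t<\tau}\alpha^t},
$$
where $Y$ has transition matrix $\eta$ and $\tau$ is a stopping time. Rank the active states by decreasing $\sigma$, breaking ties in a fixed way. The *frozen index policy* chooses a project in the highest-ranked occupied active state, and takes the default action if no project is active. Its value in the robust problem is denoted by $V_\sigma$.

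This is an index policy, and only single-project problems are needed to compute it. By (1) and (3),
$$
s=\max\{0,\ \tilde r-\lambda+\alpha\eta s\}. \tag{6}
$$
Thus $s$ also solves the classical stopping problem for $(\tilde r,\eta)$, and $\sigma(y)>\lambda$ exactly when $y$ is active.

The indices $G$ and $\sigma$ therefore identify the same active states, but they may rank them differently. The index $G(y)$ evaluates nature's response at a payment so high that the project has no surplus at $y$. The index $\sigma(y)$ evaluates it when the whole surplus $s(y)$ is at stake.

## 4. Optimality of the Frozen Index

### 4.1. Main Results

**Theorem 1.** *There is a constant $K$ with the following properties whenever Assumption 1 holds and $K\delta p<1$.*

(i) *If $|\sigma(y)-\sigma(z)|>K\delta p$ for all distinct $y,z\in A$, then the frozen index policy is optimal. Choosing an active project whose index is not the largest is strictly suboptimal.*

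(ii) *Without any condition on the gaps, $0\le V(x)-V_\sigma(x)\le K\delta^2p^3$ for all $x$.*

(iii) *At each stage, nature's worst-case response to the policy is within $K\delta p$ of $\eta$ in total variation.*

Projects in the same state require no gap, and the penalty parameters need not be large.

The next result shows that the gap condition is generic. Call a type *terminating* if each of its states can reach a designated absorbing state with reward zero.

**Theorem 2.** *Fix $\mathcal X$, $\rho$, and $\theta$, with every type irreducible or terminating. Let $M=M_0+\lambda_0/\delta$ for fixed $M_0,\lambda_0\ge0$. For Lebesgue-almost every choice of the nonterminal rewards, there is $c>0$ such that the frozen index policy is optimal whenever*
$$(1-\alpha)p\le c.$$
*In this range, the active states and their ranking do not depend on $\alpha$ or $p$.*

*Proof.* See Appendix C. □

### 4.2. Road Map

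The proof of Theorem 1 has three parts.

(i) *Cost of Waiting.* We write the value of the policy as the sum of the single-project surpluses less a waiting cost.

(ii) *Pairwise Interaction.* We show that the second differences of this cost agree, up to $O(\delta^2p)$, with the waiting cost of a classical two-project bandit.

(iii) *Verification.* Passing over a higher-ranked project costs at least $\delta$ times the index gap, up to that error. Summing over the projects passed over verifies (5).

### 4.3. Proof of Theorem 1

Call a distribution $\nu$ *admissible* at $y$ if $\nu\ge e^{-6}\eta(y,\cdot)$.

**Lemma 2.** *There are constants $\bar s$ and $T$ such that $s\le\bar s$ and the following holds. Suppose that active projects are chosen in any adaptive order and move according to admissible distributions, which may depend on the past. Then each project is chosen at most $T$ times in expectation before it becomes inactive.*

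*Proof.* See Appendix A. □

(i) *Cost of Waiting.* Write $y\succeq z$ if $y$ is ranked at least as high as $z$. Write $y\succeq n$ if $y\succeq z$ whenever $n_z>0$. Define
$$
S(n)=\sum_yn_ys(y),\qquad \widehat{\mathcal C}_y(f)=\theta(y)\log\sum_z\eta(y,z)e^{f(z)/\theta(y)}.
$$
The definition of $\eta$ gives, for $y\in A$ and any $f$,
$$
r(y)-\lambda+\mathcal C_y(\alpha s-f)=s(y)-\widehat{\mathcal C}_y(f). \tag{7}
$$
Let $\Psi$ be the unique solution of $\Psi(0)=0$ and
$$
\Psi(n+e_y)=\delta S(n)+\widehat{\mathcal C}_y\big(\alpha\Psi(n+e_\cdot)\big),\qquad y\succeq n,\ |n|\le p-1. \tag{8}
$$
Taking $n=0$ shows that $\Psi(e_y)=0$. Put $w=S-\Psi$. For $y\in A$, define the loss from choosing $y$ by
$$
\begin{aligned}
d_y(n)&=w(n+e_y)-\big[r(y)-\lambda+\mathcal C_y(\alpha w(n+e_\cdot))\big]\\
&=\delta S(n)+\widehat{\mathcal C}_y\big(\alpha\Psi(n+e_\cdot)\big)-\Psi(n+e_y),
\end{aligned} \tag{9}
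$$
where the second equality uses (7). By (8), $d_y(n)=0$ if $y\succeq n$.

Hence $m+w$ satisfies the evaluation equation of the frozen index policy whenever some project is active. It also does so at the default action, by Lemma 1 and $w(e_y)=s(y)$. Therefore $V_\sigma=m+w$.

(ii) *Pairwise Interaction.* Let $B(y,z)$ be the symmetric function that vanishes if either argument is inactive and satisfies
$$
B(y,z)=s(z)+\alpha\sum_k\eta(y,k)B(k,z),\qquad y\succeq z. \tag{10}
$$
Lemma 2 gives $0\le B\le2T\bar s$. For $y,z\in A$, put
$$\ell(y,z)=s(z)+\alpha\sum_k\eta(y,k)B(k,z)-B(y,z).$$

**Lemma 3.** *If $z\succ y$, then $\ell(y,z)\ge\sigma(z)-\sigma(y)$.*

*Proof.* See Appendix A. □

Define the first and second differences
$$
\psi_y(n)=\Psi(n+e_y)-\Psi(n),\qquad \chi_{yz}(n)=\psi_y(n+e_z)-\psi_y(n),
$$
for $|n|\le p-1$ and $|n|\le p-2$, respectively. Both vanish if a subscript is inactive, and $\chi_{yz}=\chi_{zy}$.

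**Lemma 4.** *If $\delta p$ is below a positive constant, then $|\psi_y(n)|\le\underline\theta$ and $\psi_y(n)=O(\delta p)$. Moreover, for $y,z\in A$ and $|n|\le p-2$,*
$$
\chi_{yz}(n)=\delta B(y,z)+O(\delta^2p),\qquad
d_y(n+e_z)-d_y(n)=\delta\ell(y,z)+O(\delta^2p).
$$

*Proof.* See Appendix B. □

(iii) *Verification.* Remove from $n$ all projects ranked strictly above $y$. The resulting vector has $d_y=0$. Restoring these projects one at a time and applying Lemmas 3 and 4 gives
$$
d_y(n)\ge\delta\sum_{z\succ y}n_z\big(\sigma(z)-\sigma(y)-O(\delta p)\big). \tag{11}
$$
Under the gap condition with $K$ large enough, $d_y(n)>0$ unless $y\succeq n$. Thus $w$ solves (5), and $v=w$. This proves part (i).

Nature's minimizer in $\mathcal C_y(\alpha w(n+e_\cdot))$ is
$$\nu(k)\propto\eta(y,k)e^{\alpha\psi_k(n)/\theta(y)}.$$
By Lemma 4, it is admissible and within $O(\delta p)$ of $\eta(y,\cdot)$. This proves part (iii).

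Finally, (11) always gives $d_y(n)\ge-O(\delta^2p^2)$. If $y$ attains the maximum in (5) at $n+e_y$, then substituting the same $\nu$ in (1) yields
$$
(v-w)(n+e_y)\le\alpha\sum_k\nu(k)(v-w)(n+e_k)+O(\delta^2p^2).
$$
Iterate until no project is active. This takes at most $pT$ steps in expectation, which proves part (ii). □

### 4.4. Numerical Example

Let $M=0$ and $\theta\equiv1$. A type 1 project in state $y_1$ pays $1.1$ and terminates. A type 2 project in state $y_2$ pays $1$, and then either stays in $y_2$ or terminates, each with nominal probability $1/2$.

**Proposition 2.** *There is $\alpha_0<1$ such that the following hold for every $\alpha>\alpha_0$.*

(i) *With one project of each type, the frozen index policy is optimal and the robust Gittins index policy is not.*

(ii) *With one project of type 1 and $p-1\ge2.4/\delta$ projects of type 2, no index policy is optimal.*

(iii) *No index policy is optimal if, in* (i), *we add a project with two absorbing states whose rewards are $0$ and $0.9$.*

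Part (ii) shows that the order of the condition on $\delta p$ is sharp. Part (iii) shows that Assumption 1 cannot be dropped.

*Proof.* We have $\delta G(y_1)=\sigma(y_1)=1.1$ and $\delta G(y_2)=1$. For fixed $\lambda\in[0,1)$, the surplus $s=s(y_2)$ solves
$$s=1-\lambda-\log\frac{1+e^{-\alpha s}}2,$$
so $s\to\log(2e^{1-\lambda}-1)$ as $\alpha\to1$. By (6),
$$
\sigma(y_2)=\tilde r(y_2)\longrightarrow\lambda+\big(1-\tfrac12e^{\lambda-1}\big)\log(2e^{1-\lambda}-1).
$$
The limit is $1.2158\ldots$ for $\lambda=0$ and $1.0045\ldots$ for $\lambda=0.9$.

While a project is active, $V>m$, so retiring or choosing an absorbed project is strictly suboptimal. Theorem 1 now shows that the unique optimal choice at $(y_1,y_2)$ is type 2 when $\lambda=0$ and type 1 when $\lambda=0.9$. This proves (i). It also proves (iii), on applying the theorem separately to each absorbing state of the third project.

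For (ii), consider the states in which only the type 1 project and one type 2 project remain. By (i), an optimal index policy must rank every live type 2 project above the type 1 project. Starting with all projects alive, it therefore chooses type 1 no earlier than stage $p-1$.

Let $u\le1/\delta$ be the value of the type 2 projects alone. The policy earns at most $u+1.1\alpha^{p-1}<u+0.1$, because $e^{-2.4}<1/11$. Choosing type 1 first earns $1.1+\alpha u\ge u+0.1$, a contradiction. □

In (i), choosing type 1 first yields more discounted reward on every sample path. The robust criterion nevertheless prefers type 2, because nature's penalty is also discounted and is worth more when paid early. This reflects the preference for early resolution of uncertainty in recursive models of ambiguity (Strzalecki 2013).

## 5. Application to Bayesian Webpage Design Problems

### 5.1. Nominal Bayesian Model

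Design $i$ converts a visitor with unknown probability $\mu^i$, and the $\mu^i$ have independent beta priors. The state of design $i$ is its posterior parameter $x^i=(a^i,b^i)$, and its reward is the posterior mean $r(a,b)=a/(a+b)$. A success has nominal probability $r(a,b)$ and increases $a$ by one. A failure increases $b$ by one. We write $x\oplus i$ and $x\ominus i$ for the resulting state vectors.

Design $i$ has a fixed penalty parameter $\theta^i>0$. We take $M=0$, so retirement is never optimal. The state space is countable, and (2) has a unique bounded solution because its right side is a contraction. Theorem 1 does not apply, and we use different arguments. Constants in this section may depend on $p$.

### 5.2. The Patient Limit

Define the *myopic index*
$$
\varphi^i(a,b)=r(a,b)-\theta^i\log\big(1-r(a,b)\big).
$$
This is the stage payoff when nature forces a failure. It depends on the posterior only through its mean.

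**Theorem 3.** *For every state $x$, there is $\alpha_0<1$ such that, for all $\alpha>\alpha_0$, every optimal choice at $x$ maximizes $\varphi^i(x^i)$. In particular, if the $\theta^i$ are equal, every optimal choice maximizes the posterior mean.*

*Proof.* See Appendix D. □

The reason is that one success raises $V$ by about $(1+\theta^i)\log(1/\delta)$. Nature responds by reducing its probability to about $\delta^{1+1/\theta^i}$. The value of learning is then negligible compared with the gain, of order $\delta$, from collecting the larger stage payoff first.

The robust Gittins index behaves differently.

**Proposition 3.** *Let $p=2$, $\theta^1=\theta^2=1$, and $x=((1,1),(51k,49k))$ for a sufficiently large fixed $k$. For all $\alpha$ near one, the robust Gittins index policy chooses design 1 at $x$, whereas only design 2 is optimal.*

*Proof.* See Appendix D. □

### 5.3. Regret Under the Nominal Model

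Theorem 3 describes any fixed number of initial decisions. The next result reaches a fixed fraction of the horizon.

**Proposition 4.** *Let $\theta^i=\min_j\theta^j$. For any $\alpha\in(0,1)$, design $i$ is the only optimal choice at $x$ if*
$$r(x^i)>\delta V(x)+\max_{j\ne i}\varphi^j(x^j).$$

**Theorem 4.** *Fix $p\ge2$, the priors, and the penalty parameters. There is $c>0$ such that, for all $\alpha$ near one, every optimal robust policy satisfies*
$$
\mathbb E\sum_{t\ge0}\alpha^t\Big(\max_j\mu^j-\mu^{i_t}\Big)\ge\frac{c}{1-\alpha}.
$$
*Here $i_t$ is the design chosen at stage $t$, and the expectation is under the nominal Bayesian model.*

Both results are proved in Appendix E.

### 5.4. Discussion

A policy that tries each design $\lceil\delta^{-1/2}\rceil$ times and then keeps the best has regret $o(1/\delta)$. The same is therefore true of the classical Gittins policy, which minimizes this regret. By Theorem 4, no fixed penalty parameters, however large, preserve this property. The loss belongs to the criterion itself, since it is incurred by the exact optimum. A calibration that aims at vanishing average regret cannot hold the parameters fixed as the horizon grows.

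Our results have limitations. The constant $K$ obtained in Theorem 1 can be very large, and the threshold in Theorem 3 depends on the state. The Bayesian proofs use posterior-mean rewards and priors whose support reaches zero. They do not cover the gamma-exponential model in the experiments of Kim and Lim (2016).

## 6. Concluding Remarks

For generic irreducible or terminating projects, an index policy is exactly optimal once the horizon is long relative to the number of projects, even though nature couples them. The index is obtained by freezing nature's response at the effective retirement payment. In the Bayesian Bernoulli problem, the patient limit is also an index rule, but one that assigns no value to exploration.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Suppose $m>M$. On $\mathcal X^{i_0}$ we have $G\ge m$, so $q(\cdot\,;m)\ge0$ and $s=q(\cdot\,;m)$. Consequently, always choosing $i_0$ has value $m+s(x^{i_0})\ge m$. Thus $V\ge m$ in all cases, and $V$ also solves (2) with $m$ in place of $M$.

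With retirement payment $m$, Proposition 1 allows inactive projects to be deleted without changing the value. Hence $V=m+v(n)$, with $v(0)=0$. If $n_y>0$, then $v(n)\ge s(y)>0$, so retirement is not optimal. Equation (2) for the active projects alone is then (5). Uniqueness follows by contraction. □

*Proof of Lemma 2.* Let $\underline\rho$ be the smallest positive entry of $\rho$. If $y$ is active and $\rho(y,z)>0$, take $\nu$ concentrated at $z$ in (1). Since $\lambda\ge\min r$,
$$s(y)\le s(z)+\max r-\min r+(\max\theta)\log(1/\underline\rho).$$
Every state has a path of length at most $|\mathcal X|$ to an inactive state. Summing along it gives $\bar s$.

It follows that $\eta\ge e^{-\bar s/\underline\theta}\rho$. An admissible distribution therefore gives probability at least $\kappa=e^{-6-\bar s/\underline\theta}\underline\rho$ to each step of such a path. Whatever the past, the probability that a project is chosen $|\mathcal X|$ more times and remains active is at most $1-\kappa^{|\mathcal X|}$. We may take $T=|\mathcal X|\kappa^{-|\mathcal X|}$. □

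*Proof of Lemma 3.* Consider the classical bandit with data $(\tilde r,\eta)$ and two projects in states $y$ and $z$. Represent retirement by a third project with constant reward $\lambda$. By (6) and (10), the Gittins policy has value
$$J=m+s(y)+s(z)-\delta B(y,z).$$
Choosing $y$ once and then following that policy has value $J-\delta\ell(y,z)$.

We use the following result of Weber (1992). Charge for each play of a project the smallest index that the project has had so far. Under any policy, the expected discounted reward is at most the expected discounted charge. Equality holds for the Gittins policy, which pays the charges in nonincreasing order by always taking the largest one available.

Run both policies on the same project trajectories. Let $\Gamma_t$ and $\Gamma'_t$ be the undiscounted sums of their charges through stage $t$. Each project's charges are nonincreasing, so $\Gamma_t\ge\Gamma'_t$ for every $t$. Summation by parts gives
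$$
\delta\ell(y,z)\ge\delta\,\mathbb E\sum_t\alpha^t(\Gamma_t-\Gamma'_t)\ge\delta(\Gamma_0-\Gamma'_0)=\delta\big(\sigma(z)-\sigma(y)\big).\qquad\square
$$

## Appendix B. Proof of Lemma 4

We use the method of continuity. Replace $\delta S(n)$ by $\omega\delta S(n)$ in (8) and in the second line of (9), where $\omega\in[0,1]$. By contraction, $\Psi$ is continuous in $\omega$ and vanishes at $\omega=0$. Put
$$
\varepsilon_{yz}(n)=\chi_{yz}(n)-\omega\delta B(y,z),\qquad E(\omega)=\max_{y,z,\,|n|\le p-2}|\varepsilon_{yz}(n)|.
$$
Let $K_1=2T\bar s+1$, and assume $K_1\delta p\le\underline\theta$. We show that there is a constant $K_2$ such that
$$
E(\omega)\le\delta\quad\Longrightarrow\quad E(\omega)\le K_2\delta^2p. \tag{B1}
$$
Suppose $E(\omega)\le\delta$. Then $|\chi|\le K_1\delta$. Since $\psi_y(0)=0$, telescoping gives $|\psi|\le K_1\delta p\le\underline\theta$.

The gradient of $\widehat{\mathcal C}_y$ at $f$ is the distribution proportional to $\eta(y,\cdot)e^{f/\theta(y)}$. Its Hessian is the covariance form of that distribution divided by $\theta(y)$. Integration gives two facts, stated in the supremum norm.

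(a) If $\|f\|,\|g\|\le3\underline\theta$, then $\widehat{\mathcal C}_y(f)-\widehat{\mathcal C}_y(g)=\nu(f-g)$ for an admissible $\nu$ within $O(\|f\|+\|g\|)$ of $\eta(y,\cdot)$.

(b) For all $f,g,h$,
$$\big|\widehat{\mathcal C}_y(f+g+h)-\widehat{\mathcal C}_y(f+g)-\widehat{\mathcal C}_y(f+h)+\widehat{\mathcal C}_y(f)\big|\le\|g\|\,\|h\|/\underline\theta.$$

Taking the constant $\alpha\Psi(n)$ out of $\widehat{\mathcal C}_y$ in (9) gives
$$d_y(n)=\delta\big(\omega S(n)-\Psi(n)\big)+\widehat{\mathcal C}_y\big(\alpha\psi_\cdot(n)\big)-\psi_y(n).$$
By (a) and the bounds on $\psi$ and $\chi$, for all $y,z\in A$,
$$
d_y(n+e_z)-d_y(n)=\omega\delta s(z)+\alpha\sum_k\eta(y,k)\chi_{kz}(n)-\chi_{yz}(n)+O(\delta^2p). \tag{B2}
$$
Now fix active states $y\succeq z$ and a vector $n$ with $|n|\le p-2$. There are two cases.

*Case 1: $y\succeq n$.* The left side of (B2) is zero. Using (10),
$$
\varepsilon_{yz}(n)=\alpha\sum_k\eta(y,k)\varepsilon_{kz}(n)+O(\delta^2p). \tag{B3}
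$$

*Case 2: the highest-ranked state $u$ occupied in $n$ satisfies $u\succ y$.* Write $n=n'+e_u$. Let $f_0,f_1,f_2,f_{12}$ be the functions $\alpha\psi_\cdot$ evaluated at $n'$, $n'+e_y$, $n'+e_z$, and $n'+e_y+e_z$. Equation (8) applies with state $u$ at all four vectors. Since $S$ is linear,
$$
\chi_{yz}(n)=\alpha\chi_{yz}(n')+\widehat{\mathcal C}_u(f_{12})-\widehat{\mathcal C}_u(f_1)-\widehat{\mathcal C}_u(f_2)+\widehat{\mathcal C}_u(f_0).
$$
Put $f_*=f_1+f_2-f_0$, so that $\|f_*\|\le3\underline\theta$. Both $f_1-f_0$ and $f_2-f_0$ have norm at most $K_1\delta$. By (b), the four $\widehat{\mathcal C}_u$ terms therefore sum to $\widehat{\mathcal C}_u(f_{12})-\widehat{\mathcal C}_u(f_*)+O(\delta^2)$. Moreover,
$$f_{12}(k)-f_*(k)=\alpha\big[\chi_{yz}(n'+e_k)-\chi_{yz}(n')\big].$$
By (a), there is an admissible $\nu$ such that $\chi_{yz}(n)=\alpha\sum_k\nu(k)\chi_{yz}(n'+e_k)+O(\delta^2)$. Because $(1-\alpha)\omega\delta B=O(\delta^2)$,
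$$
\varepsilon_{yz}(n)=\alpha\sum_k\nu(k)\varepsilon_{yz}(n'+e_k)+O(\delta^2). \tag{B4}
$$

Equations (B3) and (B4) define a Markov chain on two marked projects, in states $y$ and $z$, and the unmarked projects counted by $n$. Case 1 moves a marked project and Case 2 an unmarked one. Stop when a marked project becomes inactive, at which point $\varepsilon=0$. By Lemma 2, the expected numbers of steps of the two kinds are at most $2T$ and $pT$. Hence
$$E(\omega)\le2T\cdot O(\delta^2p)+pT\cdot O(\delta^2),$$
which proves (B1).

If $K_2\delta p<1$, then (B1) excludes $E(\omega)=\delta$. Since $E$ is continuous and $E(0)=0$, we have $E(\omega)<\delta$ throughout $[0,1]$. All the estimates above thus hold at $\omega=1$. Substituting $\chi=\delta B+O(\delta^2p)$ into (B2) completes the proof. □

## Appendix C. Proof of Theorem 2

Assumption 1 holds, and $m$, $s$, and $\sigma$ do not depend on $p$. We show that, for almost every $r$, both the surpluses of active states and the gaps between their indices stay bounded away from zero as $\alpha\to1$. Optimality then follows from Theorem 1. Continuity in $\alpha$ shows that the active set and its ranking are eventually constant.

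Suppose that a surplus or a gap tends to zero along a sequence $\alpha\to1$. By Lemma 2, we may pass to a subsequence on which $A$ and its ranking are fixed, $s\to s^*$, and $\lambda\to\lambda^*$. Then
$$
r(y)=\lambda^*+s^*(y)-\mathcal C_y(s^*),\qquad y\in A. \tag{C1}
$$
On a further subsequence, either $m=M$ throughout, or $m=G(y_0)>M$ for a fixed nonterminal state $y_0\notin A$. Accordingly,
$$
\lambda^*=\lambda_0\qquad\text{or}\qquad r(y_0)=\lambda^*-\mathcal C_{y_0}(s^*). \tag{C2}
$$

We claim that $s^*$ lies in one of finitely many null subsets of $\mathbb R^A$ that do not depend on $r$. If a surplus tends to zero, it lies in a coordinate hyperplane. Otherwise, we may assume that $\sigma(y)-\sigma(z)\to0$ for two states $y\succ z$ adjacent in the ranking.

Let $P=\{u\in A:u\succ y\}$ and $\tau=\min\{t\ge1:Y_t\notin P\}$. Let $R(u)$ be the ratio in Definition 1 for this stopping time and initial state $u$. A classical index $\sigma(u)$ is attained by continuing on any set between $\{\sigma>\sigma(u)\}$ and $\{\sigma\ge\sigma(u)\}$ (Gittins et al. 2011, Chapter 2). Thus $\sigma(y)=R(y)$, and $\sigma(z)$ is attained by continuing on $P\cup\{y\}$.

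Splitting the latter trajectory at its visits to $y$ expresses $\sigma(z)$ as a weighted average of $R(z)$ and $R(y)$. The weight on $R(z)$ is at least $1/T$, so $R(y)-R(z)\to0$. By (6),
$$R(u)-\lambda=\frac{s(u)-\mathbb E_u[\alpha^\tau s(Y_\tau)]}{\mathbb E_u\sum_{t<\tau}\alpha^t},\qquad u\in A.$$
Passing to the limit gives $F(s^*)=0$, where
$$
F(f)=\frac{f(y)-\mathbb E^f_yf(Y_\tau)}{\mathbb E^f_y\tau}-\frac{f(z)-\mathbb E^f_zf(Y_\tau)}{\mathbb E^f_z\tau}.
$$
Here $f\in\mathbb R^A$ is extended by zero, and $\mathbb E^f$ uses transitions proportional to $\rho(u,k)e^{-f(k)/\theta(u)}$.

The chain can leave $A$ from every state, so $F$ is real analytic on $\mathbb R^A$. Let $g$ solve $g-\rho g=\mathbf 1_{\{y\}}$ on $A$, with $g=0$ elsewhere. Before time $\tau$, the chain visits $y$ exactly once if it starts at $y$, and never if it starts at $z$. Hence $F(\epsilon g)/\epsilon\to1/\mathbb E^0_y\tau>0$ as $\epsilon\to0$. Thus $F$ is not identically zero, and its zero set is null. This proves the claim.

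In the first case of (C2), equation (C1) expresses the vector of nonterminal rewards as a smooth function of $s^*$ and the nonterminal rewards outside $A$. In the second case, the same is true with $\lambda^*$ replacing $r(y_0)$ among the arguments. Each map is between spaces of equal dimension, so it takes null sets to null sets. There are finitely many choices of $A$, its ranking, $y$, $z$, and $y_0$. The exceptional rewards therefore form a null set. □

## Appendix D. Proofs of Theorem 3 and Proposition 3

Put $L=\log(1/\delta)$ and $\Lambda(x)=\sum_i(1+\theta^i)a^i$. Factoring out the failure term in (1) gives
$$
H^i(x)=\varphi^i(x^i)+\alpha V(x\ominus i)-\xi^i(x), \tag{D1}
$$
where
$$
\xi^i(x)=\theta^i\log\Big(1+\frac{a^i}{b^i}\,e^{-\alpha[V(x\oplus i)-V(x\ominus i)]/\theta^i}\Big)\ge0.
$$

**Lemma 5.** *The value function has the following properties.*

(a) $V(x\oplus i)\ge V(x)\ge V(x\ominus i)\ge V(x)-\varphi^i(x^i)$.

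(b) $V(x)\le\sum_i(1+\theta^i)\sum_{k\ge0}\alpha^k\log\big(1+a^i/(b^i+k)\big)$.

(c) *For fixed $x$, $V(x)=\Lambda(x)L+O(\log L)$ as $\alpha\to1$.*

*Proof.* (a) The Bellman operator preserves the class of functions that are nondecreasing in each $a^i$ and nonincreasing in each $b^i$. Indeed, raising $a^i$ or lowering $b^i$ improves every successor state. If design $i$ is chosen, it also raises the reward and the probability of the better successor. This proves the first two inequalities.

For the third, fix $x^i$ and let $\Delta$ be the supremum of $V(x)-V(x\ominus i)$ over the other coordinates. If $i$ is optimal at $x$, this difference is at most $\varphi^i(x^i)$, by (D1) and $V\ge0$. If $j\ne i$ is optimal, it is at most $H^j(x)-H^j(x\ominus i)\le\alpha\Delta$. Hence $\Delta\le\varphi^i(x^i)$.

(b) Let nature force a failure at every stage. The $(k+1)$st play of a design occurs no earlier than stage $k$, and $\varphi^i(a,b)\le(1+\theta^i)\log(1+a/b)$.

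(c) The upper bound follows from (b) and $\sum_{k\ge1}\alpha^k/k=L$. For the lower bound, let $N=\lfloor1/(\delta L)\rfloor$, play each design $2N$ times in turn, and retire. Stage payoffs are nonnegative, so the value is at least $\alpha^{2pN}\ge1-2p/L$ times the undiscounted worst-case value. By backward induction in (1), the latter is the sum over designs of
$$U=-\theta\log\mathbb E\exp\Big(-\frac1\theta\sum_{k<2N}\frac{a+Z_k}{a+b+k}\Big),$$
where $Z_k$ is the number of successes in $k$ nominal trials.

For $N\ge a+b$, the inner sum is at least $a\log(N/(a+b))+Z_N/3$. With $\kappa=1-e^{-1/(3\theta)}$ and $\mu\sim\mathrm{Beta}(a,b)$,
$$\mathbb Ee^{-Z_N/(3\theta)}=\mathbb E(1-\kappa\mu)^N\le\mathbb Ee^{-\kappa N\mu}=O(N^{-a}).$$
Thus $U\ge(1+\theta)a\log N-O(1)$. Since $\log N=L-\log L+o(1)$, the result follows. □

*Proof of Theorem 3.* Fix $x$. Adding at most $L^2+3$ failures to $x$, or to any $x\oplus k$, changes $V$ by $O(\log L)$. This follows from Lemma 5(a), because $\varphi^j(a,b+t)=O(1/(t+1))$. By Lemma 5(c), uniformly over the states $x'$ so obtained from $x$,
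$$V(x'\oplus k)-V(x'\ominus k)=(1+\theta^k)L+O(\log L).$$
With $\beta=1/(2\max_k\theta^k)$ and $\alpha$ near one, we therefore have
$$
\xi^k(x')\le\delta^{1+\beta}\quad\text{for every }k. \tag{D2}
$$

Let $i$ maximize the myopic index at $x$, with value $\varphi^*$, and put $D=V-H^i\ge0$. Suppose that a design $j_0$ with myopic index $\varphi^*-\gamma$, where $\gamma>0$, is optimal at $x_0=x$. Define $x_{t+1}=x_t\ominus j_t$, with $j_t$ optimal at $x_t$, until the first $\tau\ge1$ at which $i$ is optimal. For $t<\tau$, let $\varphi_t\le\varphi^*$ be the myopic index of $j_t$ at $x_t$. Set $\tau'=\min\{\tau,\lceil L^2\rceil\}$.

For $t<\tau'$, applying (D1) in the two possible orders and using (D2) gives
$$
\begin{aligned}
V(x_t)&\le\varphi_t+\alpha D(x_{t+1})+\alpha\varphi^*+\alpha^2V(x_{t+1}\ominus i),\\
H^i(x_t)&\ge\varphi^*+\alpha\varphi_t+\alpha^2V(x_{t+1}\ominus i)-2\delta^{1+\beta}.
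\end{aligned}
$$
Subtracting and iterating, we obtain
$$
0\le D(x)\le-\delta\sum_{t<\tau'}\alpha^t(\varphi^*-\varphi_t)+D(x_{\tau'})+O(L^2\delta^{1+\beta}). \tag{D3}
$$
If $\tau'=\tau$, then $D(x_{\tau'})=0$ and the sum is at least $\gamma$.

If $\tau'<\tau$, the sum is at least a constant multiple of $L^2$, because $\varphi_t\le\varphi^*/2$ for all but a bounded number of $t$. In this case, (D1) and Lemma 5 give
$$D(x_{\tau'})\le\delta V(x_{\tau'}\ominus i)+\xi^i(x_{\tau'})=O(\delta L).$$
In both cases the right side of (D3) is negative for $\alpha$ near one, a contradiction. □

*Proof of Proposition 3.* By Theorem 3, only design 2 is optimal for $\alpha$ near one. For design 1, take $\delta m=0.55$ and $\alpha\ge0.9$. The surplus after a success is at least $2/3-0.55$, so (3) gives
$$q((1,1);m)\ge-0.05-\log\frac{1+e^{-0.105}}2>0.$$
Hence $\delta G(1,1)>0.55$.

For design 2, take $\delta m=0.54$ and let nature use success probability $0.51$ at every stage. Let $g_t$ be the stage payoff, so $g_0=0.51$. There is $\epsilon>0$ such that $g_t\le0.54$ whenever the posterior mean is within $\epsilon$ of $0.51$. By Hoeffding's inequality, the mean lies outside this range with probability at most $2e^{-2\epsilon^2(100k+t)}$. Also, $g_t\le1+\log(100k+t)$ always. Consequently,
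$$q((51k,49k);m)\le-0.03+\sum_{t\ge1}\mathbb E(g_t-0.54)^+<0$$
for large $k$, uniformly in $\alpha$. Hence $\delta G(51k,49k)<0.54$. □

## Appendix E. Proofs of Proposition 4 and Theorem 4

*Proof of Proposition 4.* Fix $j\ne i$. Write $r_i=r(x^i)$ and $r_j=r(x^j)$, and let $\mathcal C_i$ and $\mathcal C_j$ denote (1) applied to the next outcomes of the two designs. For any function $f$ of both outcomes,
$$
\mathcal C_i\mathcal C_jf\ge\mathcal C_j\mathcal C_if. \tag{E1}
$$
This is a form of Minkowski's inequality. To verify it, write each side as a minimum over joint laws $\nu$, with marginals $\nu_i,\nu_j$ and mutual information $I\ge0$. By the chain rule, each penalty equals $\theta^i\mathcal R(\nu_i\mid\rho(x^i,\cdot))+\theta^j\mathcal R(\nu_j\mid\rho(x^j,\cdot))$ plus one more term. That term is $\theta^jI$ on the left and $\theta^iI\le\theta^jI$ on the right.

Let $f$ be the value of $V$ after both outcomes. Formula (1) gives $\mathcal C_i(\alpha g)\ge\alpha\mathcal C_i(g)$. Together with $V\ge H^j$ and (E1), this yields
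$$
H^i(x)\ge r_i+\alpha r_j+\alpha\mathcal C_i\mathcal C_j(\alpha f)
\ge\delta r_i+\alpha\big[r_j+\mathcal C_j\big(H^i(x^{j-},\cdot)\big)\big]. \tag{E2}
$$
Let $\nu$ attain the minimum in the last $\mathcal C_j$. If $j$ is optimal at $x$, then
$$V(x)\le r_j+\theta^j\mathcal R(\nu\mid\rho(x^j,\cdot))+\alpha\,\nu V(x^{j-},\cdot).$$
Multiply this by $\alpha$ and subtract it from (E2). The reward and penalty of design $j$ cancel, and $Q=H^i-\alpha V$ satisfies
$$
Q(x)\ge\delta r_i+\alpha\,\nu Q(x^{j-},\cdot). \tag{E3}
$$

Suppose that some $j\ne i$ is optimal at $x$. Starting from $X_0=x$, choose optimal designs other than $i$, with the transitions in (E3), until the first $\tau\ge1$ at which $i$ is optimal. We allow $\tau=\infty$. The function $Q$ is bounded, and $Q\le\delta V$ with equality where $i$ is optimal. Iterating (E3) therefore gives
$$
V(x)\ge r_iW+\mathbb E[\alpha^\tau V(X_\tau)],\qquad W=\mathbb E\sum_{t<\tau}\alpha^t\ge1. \tag{E4}
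$$

Let $\bar\varphi=\max_{j\ne i}\varphi^j(x^j)$. The state $X_t$ can be obtained from $x$ by first adding all its failures and then all its successes. By Lemma 5(a), each failure lowers $V$ by at most $\bar\varphi$, and no success lowers it. Thus $V(X_t)\ge V(x)-t\bar\varphi$.

Since $\mathbb E\alpha^\tau=1-\delta W$ and $\mathbb E[\tau\alpha^\tau]\le W$, inequality (E4) implies $r_i\le\delta V(x)+\bar\varphi$. This contradicts the hypothesis. □

*Proof of Theorem 4.* Label the designs so that $\theta^1$ is smallest. First consider any policy that maximizes the myopic index. Give it failures until it chooses design 1 at a state where all myopic indices are at most $1/8$. From that play on, give it successes until $a^1\ge b^1$.

This takes at most $t_0$ stages, where $t_0$ depends only on the priors and penalty parameters. Indeed, repeated failures drive the index of a design to zero, and after its first success design 1 has the strictly largest index.

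Apply Theorem 3 to the finitely many states reachable in $t_0$ stages. For $\alpha$ near one, every optimal policy is myopic at all of them. With nominal probability bounded away from zero, the policy therefore reaches one of finitely many states at which
$$a^1\ge b^1,\qquad\varphi^j(x^j)\le1/8\quad(j\ne1).$$
Given this history, the event $\{0.6\le\mu^1\le0.7,\ \mu^2\ge0.8\}$ has probability bounded away from zero. Given also this event, the gambler's ruin formula shows that, with probability at least $1/3$, the subsequent outcomes of design 1 never contain more failures than successes. In that case $r(x^1)\ge1/2$ from then on.

Next, apply $\log(1+u)\le\sqrt u$ and $\sum_{k\ge1}\alpha^kk^{-1/2}\le\sqrt{\pi/\delta}$ in Lemma 5(b) to obtain
$$
\delta V(x)\le\sum_j(1+\theta^j)\sqrt{\delta a^j}\,\Big(\sqrt\pi+\sqrt{\delta/b^j}\Big).
$$
There is thus $c_1\in(0,1/2)$ such that, for $\alpha$ near one, $\delta V\le1/4$ at every state reachable within $c_1/\delta$ stages.

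On the event constructed above, Proposition 4 applies at each successive stage, because $1/2>1/4+1/8$. The policy chooses design 1 at every stage between $t_0$ and $c_1/\delta$. Each of these stages has regret at least $0.1$ and discount factor at least $1/2$. The probability of the event is bounded below independently of $\alpha$, and regret is nonnegative elsewhere. This proves the theorem. □
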